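# Latent Space Model for Dependent Higher-order Networks and the Cost of Lower-order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order latent space model explains a $k$-way network by a low-rank tensor and treats hyperedges as independent. We study sparse networks whose log-odds also contain an unknown bounded effect for every $s$-subset of a hyperedge. These effects may depend on the rest of the network, so hyperedges can be dependent in an unspecified way. Suppose there are $n$ vertices per mode and about $m$ hyperedges. First, we show that pairwise effects do not change the minimax rate: latent positions can be estimated with squared error $n/m$, even when the order-$n^2$ effects far outnumber the hyperedges. Second, a polynomial-time algorithm with no warm start attains this rate when $m\ge n^{k/2}\log^4n$. Up to logarithms, this is the conjectured computational limit of the independent model. Third, for every $k>s\ge2$, the threshold for consistent estimation is $m=n^{s-1+o(1)}$, a full power of $n$ below the number of unknown effects.

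## 1 Introduction

Hypergraphs, multi-layer networks and dynamic networks all record interactions among three or more entities. Lyu, Xia and Zhang (2021) unified them in the *higher-order latent space model* (hLSM). Hyperedges are independent, with probabilities given by a link function of a low-rank tensor $\Theta^*=\mathbf C^*\cdot[\![U^*,V^*,W^*]\!]$. From a warm start, their algorithm estimates the latent positions of a dense network with squared error of order $(n_1+n_2+n_3)/(n_1n_2n_3)$. They single out dependence between interactions as the hardest of their open directions.

Much of this dependence passes through lower-order relations. Two authors who have written together tend to do so again, and two neighbouring countries trade in most commodities. Such relations can imitate higher-order structure. For example, give every vertex a hidden uniform sign $x$, and let the intensity of the triple $(i,j,l)$ be
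$$(1+\beta u_ix_ix_j)(1+\beta v_jx_jx_l)(1+\beta w_lx_lx_i).$$
This mechanism is purely pairwise, yet its average over the hidden signs is $1+\beta^3u_iv_jw_l$. We therefore ask how many hyperedges are needed to recover the higher-order latent positions when the lower-order mechanism is unknown.

Existing theory for generalized tensor decomposition and hypergraph embedding keeps both independence and the low-rank form (Han et al., 2022; Cai et al., 2023; Zhu et al., 2026). For multi-layer networks, Zhang et al. (2020), He et al. (2025) and Xie and Huang (2026) add an effect for each vertex in each layer, with independent edges and enough data to estimate those effects. Shi et al. (2026) allow dependence of a specified probit form in a block model.

Unrestricted pair effects have mainly been studied in econometrics, where the target is the coefficient of an observed covariate. Weidner and Zylkin (2021) correct the bias of the likelihood estimator. The closest works to ours are Muris and Pakel (2025) and Resende et al. (2025), who remove the effects by conditioning on small configurations. For $k=3$ these are *hexads*, made of four hyperedges on six vertices, and they appear only when $m\gtrsim n^{3/2}$. Latent positions are harder for this approach, because a given vertex lies in $O(m^4/n^7)$ informative hexads on average. Below $m=n^{7/4}$, almost every vertex lies in none. These methods assume independence, although, unlike ours, they allow unbounded effects.

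We make three contributions. First, we estimate $\Theta^*$ in a sparse network with squared error $O(n^{s-1}/m)$ under arbitrary bounded effects of order $s$. The dependence must have bounded total influence, but it need not be weak and is never modelled. For $s=2$ this is the minimax rate of the independent hLSM, so $m\gg n$ hyperedges suffice. Second, we prove that the exponent $s-1$ is sharp. Below it, two models with orthogonal latent positions cannot be distinguished. Third, for $s=2$ we give a polynomial-time algorithm that attains the optimal rate under the same dependence, without an initialization assumption.

The upper bound applies the hexad cancellation to *intensities* instead of observed hyperedges. Any two hyperedges of a hexad share only one vertex, so the hexad count of an intensity is stable in a cut-type norm, and this norm can be controlled with $O(n)$ observations. The stability is a quantitative form of the counting lemma for linear hypergraphs (Kohayakawa et al., 2010). Reed–Solomon codes supply the right configurations for general $k$ and $s$.

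We also borrow least cut norm fitting (Borgs et al., 2021), Chatterjee's (2007) concentration method, weak regularity (Frieze and Kannan, 1999) and dense models (Reingold et al., 2008). The lower bound adapts the independence of connected subgraph densities (Erdős et al., 1979).

**Notation and preliminaries.** A *cell* is a tuple $e=(i_1,\dots,i_k)\in\mathcal I=\prod_j[n_j]$, and $e_S$ is its restriction to $S\subset[k]$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ use *averages* over entries. Accordingly, singular values of the unfoldings $\mathcal M_j(Z)$ are divided by $|\mathcal I|^{1/2}$. Products and exponentials of arrays are entrywise, and an array indexed by $e_S$ is viewed as a tensor that is constant in the other modes. The operator $\mathsf E_S$ averages out the modes outside $S$, and $\mathsf E_j=\mathsf E_{\{j\}}$.

Every tensor has an orthogonal ANOVA decomposition $Z=\sum_SZ_{[S]}$. The component $Z_{[S]}$, of *order* $|S|$, depends only on $e_S$ and has mean zero in each of these coordinates. A tensor is *additive* if it has only orders 0 and 1, and *centered* if it has only order $k$. A *unit product* is a tensor $g=g_1\otimes\dots\otimes g_k$ with $\|g_j\|_\infty\le1$. With suprema over unit products, put
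$$\|Z\|_\square=\sup_g\langle Z,g\rangle,\qquad \|Z\|_*=\max_j\sup_g\|\mathsf E_j(Zg)\|_2 .$$
Constants $c,C$ depend only on the parameters $k,r,\alpha,\kappa$ introduced below, unless stated otherwise.

## 2 Higher-order Latent Space Model with Lower-order Dependence

Fix $k>s\ge2$. We identify the adjacency tensor $A\in\{0,1\}^{\mathcal I}$ with its set of hyperedges, and write $p_e(A)$ for the probability that $A_e=1$ given all other cells. The model is
$$\operatorname{logit}p_e(A)=\log\rho+\Theta^*_e+\sum_{|S|=s}\psi_S(e_S;\,A\setminus e). \tag{1}$$
Here $\Theta^*=\mathbf C^*\cdot[\![U_1^*,\dots,U_k^*]\!]$ with $U_j^{*\top}U_j^*=n_jI_{r_j}$, and the functions $\psi_S$ are unknown. Taking $\psi_S=0$ gives the logistic hLSM with sparsity $\rho$. Only the order of magnitude of $\rho\le1$ matters, and we treat it as known.

We call $(S,e_S)$ a *face* if $|S|=s$, and $(R,e_R)$ a *ridge* if $|R|=s-1$. Define
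$$m=\rho|\mathcal I|,\qquad \nu=\max_{|R|=s-1}\prod_{j\in R}n_j,\qquad \varepsilon=(\nu/m)^{1/2}.$$
The expected number of hyperedges is of order $m$.

The ANOVA components of $\Theta^*$ of order at most $s$ can be absorbed into the $\psi_S$, so we set them to zero. For $k=3$ this just centers the latent positions. Dependence is measured by the *influence matrix*
$$J_{ef}(A)=|p_f(A\cup e)-p_f(A\setminus e)|,\qquad e,f\in\mathcal I .$$
The following examples, stated for $n_j=n$, have bounded row and column sums of $J$.

### 2.1 Fixed and random effects

If $\psi_S$ does not depend on $A$, then $J=0$. For $k=3$ the log-odds are $\log\rho+\Theta^*_{ijl}+a_{ij}+b_{jl}+c_{il}$. In trade data, these are exporter–importer, importer–commodity and exporter–commodity effects. By conditioning, we also cover bounded random effects with any joint law, including any dependence on the latent positions.

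### 2.2 Reinforcement

Let $N_f(A)$ count the hyperedges that contain the face $f$, and suppose
$$\mathbb P(A)\propto\rho^{|A|}\exp\Big\{\sum_{e\in A}\Theta^*_e+\sum_fh_f(N_f(A))\Big\},$$
where the $h_f$ are arbitrary uniformly Lipschitz functions. One hyperedge can then multiply the odds of every cell sharing a face with it by a constant. The sums of $J$ are $O(\rho n^{k-s})$, which is bounded whenever $m=O(n^s)$.

### 2.3 Degree feedback

One may add $\sum_v d\,h_v(\deg(v)/d)$ to the exponent above, where $d=m/n$ and the $h_v$ have uniformly bounded first and second derivatives. Through this term, a cell changes $O(n^{k-1})$ conditional probabilities by $O(\rho/d)$ each. The sums of $J$ stay bounded.

## 3 Estimation by Weak-norm Fitting

Let $\mathcal P$ be the set of tensors with Tucker ranks at most $r$, entries in $[-\alpha,\alpha]$, and no ANOVA component of order at most $s$. Consider the compact set of intensities
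$$\mathcal F=\Big\{\exp\Big(\Theta+\sum_{|S|=s}\psi_S(e_S)\Big):\ \Theta\in\mathcal P,\ \|\psi_S\|_\infty\le\alpha\Big\}.$$
Their entries lie in $[1/K,K]$, where $K=\exp\{\alpha+\alpha\binom ks\}$. Each intensity determines its $\Theta$. Define the weak norm
$$\|Z\|_{(\varepsilon)}=\sup_{f,g}\frac{|\langle Z,gf\rangle|}{\|f\|_2+\varepsilon}. \tag{2}$$
Here $f$ ranges over rank-one tensors with $\|f\|_\infty\le1$, and $g=\prod_{|R|=s-1}g_R(e_R)$ with $\|g_R\|_\infty\le1$. With $Y=A/\rho$, our estimator $\widehat\Theta$ is the low-rank part of
$$\widehat\mu\in\arg\min_{\mu\in\mathcal F}\|Y-\mu\|_{(\varepsilon)}. \tag{3}$$
The fitted effects need not be close to the true ones.

Problem (3) is not convex. For $s=2$ and $n_j=n$ we replace it by an algorithm that uses two semidefinite norms.

* Let $\mathcal K$ be the set of tensors $(\tilde{\mathbb E}\,x_{1,i_1}\cdots x_{k,i_k})_e$, where $\tilde{\mathbb E}$ is a degree-$2k$ sum-of-squares pseudo-expectation on $\{\pm1\}^{kn}$. This set is convex and symmetric, contains the unit products, and lies in $[-1,1]^{\mathcal I}$. Put $\|Z\|_{\rm sos}=\max_{\phi\in\mathcal K}\langle Z,\phi\rangle$.
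* For an $n\times n$ matrix $D$, let $\|D\|_{\rm sdp}^2$ be the maximum of $n^{-1}\sum_i|n^{-1}\sum_lD'_{il}g_l|^2$ over $D'\in\{D,D^\top\}$ and Euclidean unit vectors $g_l$. The little Grothendieck inequality (Nesterov, 1998) gives $\|D\|_*\le\|D\|_{\rm sdp}\le\sqrt{\pi/2}\,\|D\|_*$.

The algorithm writes the intensity as $e^{\Xi}\prod_PM_Pe^{a_P}$. Here $P$ runs over pairs of modes, $M_P$ is the true pair margin, and $\Xi$ is an additive tensor plus a centered one. The margins cannot be estimated entrywise, but the corrections $a_P$ can. Gradient descent in the metric weighted by the unknown $M_P$ needs the margins only in a weak norm. This gives a denoised relative of iterative proportional fitting (Deming and Stephan, 1940), which we combine with tangent-space projections as in Cai et al. (2023).

**Algorithm 1** (tuning constants $B,\delta,\eta$ and an even integer $T$).

* *Step 1 (splitting).* Put each hyperedge independently in fold $t\in\{0,\dots,T\}$ with probability $\pi_t$, and otherwise discard it. Here $\pi_0=1/2$ and $\pi_t=(T-t+1)^{-2}/4$ for $t\ge1$. Let $Y^t$ be the adjacency tensor of fold $t$ divided by $\rho\pi_t$.

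* *Step 2 (partition).* Find $\bar\mu\in[0,K]^{\mathcal I}$ minimizing $\|Y^0-\bar\mu\|_{\rm sos}$. In each mode, take the left singular vectors of $\mathcal M_j(\bar\mu)$ with singular value at least $\delta$, scaled so that $\|v\|_2=1$. Round their entries to multiples of $\delta$, and group the vertices whose rounded entries all agree.

* *Step 3 (descent).* Start from $a_P=0$ and $\Xi=0$. For $t=1,\dots,T$:

  (a) Find $G_P\in[0,Ke^B]^{n\times n}$ minimizing $\|G_P-e^{a_P}\mathsf E_PY^t\|_{\rm sdp}$.

  (b) If $t\le T/2$, let $\mathcal T_t$ be spanned by the additive tensors and the centered tensors that are constant on the blocks of the partition.

  If $t>T/2$, take the top $r_j$ left singular vectors of the $j$-th unfolding of the order-$k$ component of $\Xi$, scaled as in Step 2. Shrink the rows of this matrix to length at most $\alpha/\lambda$, with $\lambda$ as in Assumption 3 below. Center the columns and call the result $\tilde U_j$. Let $\mathcal T_t$ be spanned by the additive tensors and the centered rank-one tensors whose $j$-th factor lies in the column space of $\tilde U_j$ for all but at most one $j$.

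  (c) With $\mathcal C_t=\{\Xi'\in\mathcal T_t:\|\Xi'\|_\infty\le B\}$, update simultaneously
$$a_P\leftarrow\operatorname{clip}_{[-B,B]}\Big[a_P-\eta\Big(e^{a_P}\mathsf E_P\Big(e^\Xi\prod_{P'\ne P}G_{P'}\Big)-1+\sum_{j\in P}\mathsf E_j(a_PY^t)\Big)\Big],$$
$$\Xi\leftarrow\operatorname{Proj}_{\mathcal C_t}\Big[\Xi-\eta\Big(e^\Xi\prod_PG_P-Y^t\Big)\Big].$$

* *Output* the order-$k$ component of $\Xi$.

Every optimization above is a convex program of polynomial size. Inverse-polynomial accuracy suffices, so we treat the solutions as exact.

## 4 Estimation Accuracy and Sparsity Thresholds

### 4.1 Regularity conditions and basic properties

**Assumption 1.** $\Theta^*\in\mathcal P$, and $|\psi_S(x;A)|\le\alpha$ for all $S,x,A$.

**Assumption 2.** For every $A$, the row and column sums of $J(A)$ are at most $\kappa$.

The constant $\kappa$ may be arbitrarily large, so no Dobrushin or mixing condition is imposed. The next assumption is needed only for latent positions and for Algorithm 1.

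**Assumption 3.** The ranks $r_j$ are known, and the nonzero singular values of all unfoldings of $\Theta^*$ are at least $\lambda>0$.

Evaluating the effects at the observed network gives a random element of $\mathcal F$,
$$\mu^*=\exp\Big(\Theta^*+\sum_S\psi_S(e_S;A)\Big).$$
The first lemma shows that the data are weakly close to $\mu^*$.

**Lemma 1.** *Under Assumptions 1–2, $\|Y-\mu^*\|_{(\varepsilon)}\le C(\varepsilon+\rho)$ with probability at least $1-e^{-\nu}$.*

The second shows that weak closeness of two intensities forces $L_2$ closeness of their low-rank parts, whatever their effects are.

**Lemma 2.** *Let $\mu,\mu'\in\mathcal F$ have low-rank parts $\Theta,\Theta'$. For every $\epsilon>0$,*
$$\|\Theta-\Theta'\|_2^2\le C\,\|\mu-\mu'\|_{(\epsilon)}\,\big(\|\Theta-\Theta'\|_2+\epsilon\big).$$

### 4.2 Error bounds under effects of general order

Let $\widehat U_j$ contain the top $r_j$ left singular vectors of $\mathcal M_j(\widehat\Theta)$, scaled like $U_j^*$. Write $d_{\sf f}(\widehat U_j,U_j^*)=\min_On_j^{-1/2}\|\widehat U_j-U_j^*O\|_{\rm F}$, where $O$ is orthogonal.

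**Theorem 1 (Upper bound).** *Under Assumptions 1–2, with probability at least $1-e^{-\nu}$, the estimator (3) satisfies*
$$\|\widehat\Theta-\Theta^*\|_2^2\le C\Big(\frac\nu m+\rho^2\Big).$$
*If Assumption 3 also holds, then on the same event $\sum_jd_{\sf f}^2(\widehat U_j,U_j^*)\le C\lambda^{-2}(\nu/m+\rho^2)$.*

The term $\rho^2$ comes from approximating the conditional probabilities by $\rho\mu^*$. For $k=3$ and $n_j=n$, it is dominated by $n/m$ whenever $m\le n^{7/3}$. This includes the whole range in which the effects outnumber the hyperedges.

**Theorem 2 (Lower bounds).** *Let $n_j=n\ge4$, $r\ge1$ and $\alpha>0$.*

*(a) Even if $\psi_S=0$ is known, every estimator satisfies*
$$\sup_{\Theta^*\in\mathcal P}\mathbb E\|\widehat\Theta-\Theta^*\|_2^2\ge c\min(1,n/m).$$
*The same bound holds for $d_{\sf f}^2(\widehat U_1,U_1^*)$. Both hold already over centered rank-one tensors with singular value at least $c$.*

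*(b) For every $\gamma>0$ there is $\theta>0$ with the following property. If $m\le n^{s-1-\gamma}$, there are tensors $\theta u^{\otimes k},\theta u'^{\otimes k}\in\mathcal P$, with $u\perp u'$ and $\|u\|_2,\|u'\|_2\to1$, and for each of them a prior on fixed effects bounded by $\alpha$, such that the two resulting laws of $A$ have total variation distance $o(1)$.*

Thus, when $\rho\to0$, consistent estimation is possible if $m/n^{s-1}\to\infty$ and impossible if $m\le n^{s-1-\gamma}$. Pairwise effects leave the minimax rate unchanged. Each further order raises the threshold by a factor $n$.

### 4.3 Error bound for the polynomial-time algorithm

**Theorem 3 (Optimal rate in polynomial time).** *Let $s=2$ and $n_j=n$. Suppose that Assumptions 1–3 hold and that $\Theta^*$ is centered, which is automatic for $k=3$. Suppose also that $m\ge n^{k/2}\log^4n$ and $\rho\to0$. There are constants $B,\delta,\eta,C',C$, depending only on $k,r,\alpha,\kappa,\lambda$, such that with probability $1-o(1)$ the output of Algorithm 1 with $T=2\lceil C'\log n\rceil$ satisfies*
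$$\|\widehat\Theta-\Theta^*\|_2^2+\sum_jd_{\sf f}^2(\widehat U_j,U_j^*)\le C\Big(\frac nm+\rho^2\Big).$$

With $\psi_S=0$ and a rank-one sign tensor, model (1) is a planted noisy $k$-XOR problem. For such problems $n^{k/2}$ is the conjectured limit of polynomial-time methods (Barak and Moitra, 2016; Feldman et al., 2018). If that conjecture holds, pairwise dependence does not change the computational exponent either.

### 4.4 Error bounds for undirected networks

Hypergraphs and the layers of multi-layer or dynamic networks are usually undirected. In that case we impose (1) and Assumption 2 on the distinct potential edges, and apply (3) to the symmetric adjacency tensor.

**Corollary 1.** *Let $k=3$ and $s=2$, and suppose Assumptions 1–3 hold. With probability at least $1-e^{-n}$, the error $\sum_jd_{\sf f}^2(\widehat U_j,U_j^*)$ is at most*

* *$C\lambda^{-2}\{(\rho n^2)^{-1}+\rho^2\}$ for a 3-uniform hypergraph on $n$ vertices;*
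* *$C\lambda^{-2}\{(n+L)/(\rho n^2L)+\rho^2\}$ for a multi-layer or dynamic network with $n$ vertices and $L$ layers.*

For $L\asymp n$, the positions of vertices and layers can therefore be recovered even when a typical vertex is isolated in almost every layer.

## 5 Concluding remarks

In a sparse network, higher-order latent positions can be separated from an unknown lower-order mechanism long before that mechanism can be estimated. The number of hyperedges required is governed by the number of ridges rather than the number of faces.

Several questions remain. Our bounds do not give consistency for constant $\rho$, and their constants grow quickly with $\alpha$ and $\kappa$. For $s\ge3$ we determine the threshold exponent, but not the exact rate above it or the computational threshold. Algorithm 1 is meant to establish polynomial time, and we have not studied its practical performance.

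## 6 Proofs

### 6.1 Two auxiliary lemmas

**Lemma 3.** *A tensor $Z$ with Tucker ranks at most $r$ is a sum of at most $r^k$ rank-one tensors $f$ with $\|f\|_2\le\|Z\|_2$ and $\|f\|_\infty\le r^{k/2}\|Z\|_\infty$. Consequently $e^Z=\sum_lc_lg_l$ for unit products $g_l$, with $\sum_l|c_l|\le\exp(r^{3k/2}\|Z\|_\infty)$.*

*Proof.* By John's theorem, the column space of $\mathcal M_j(Z)$ carries a Euclidean norm with $\|x\|_\infty\le|x|\le\sqrt r\|x\|_\infty$. Choose a basis that is orthogonal for both $|\cdot|$ and $\|\cdot\|_2$. Its coordinate projections sum to the identity. They contract $\|\cdot\|_2$ and increase $\|\cdot\|_\infty$ by a factor of at most $\sqrt r$. Applying one such projection to the fibres in each mode gives the rank-one terms. The last claim follows from the exponential series, since unit products are closed under multiplication. ∎

**Lemma 4.** *Let $X=(X_e)_{e\in\mathcal I}$ have a positive law on a finite product set. Let $I_e\in\{0,1\}$ be a function of $X_e$, and suppose $q_e=\mathbb P(I_e=1\mid X_{-e})\le2K\rho$. Let $J_{ef}(X)$ be the oscillation of $q_f$ as $X_e$ alone varies, and suppose its row and column sums never exceed $4\kappa$. Then for every fixed $\phi$ with $\|\phi\|_\infty\le1$,*
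$$\mathbb E\exp\sum_e\phi_e(I_e-q_e)\le\exp(Cm\|\phi\|_2^2). \tag{4}$$
*Moreover, for every fixed $w$ with $\|w\|_\infty\le1$, we have $\|w(I-q)/\rho\|_{(\varepsilon)}\le C\varepsilon$ with probability at least $1-e^{-\nu}$.*

*Proof.* Let $V=\sum_e\phi_e(I_e-q_e)$ and $h(\theta)=\mathbb Ee^{\theta V}$ for $\theta\in[0,1]$. When $X_e$ varies, $V$ moves by at most
$$D_e=|\phi_e|+\sum_fJ_{ef}|\phi_f|\le1+4\kappa,$$
and $D_e$ is a function of $X_{-e}$. Hence
$$|\operatorname{Cov}(I_e,e^{\theta V}\mid X_{-e})|\le q_e(e^{\theta D_e}-1)\,\mathbb E(e^{\theta V}\mid X_{-e})\le C\rho\theta D_e\,\mathbb E(e^{\theta V}\mid X_{-e}).$$
The Schur test gives $\sum_e|\phi_e|D_e\le(1+4\kappa)\sum_e\phi_e^2$. Therefore
$$h'(\theta)=\sum_e\phi_e\,\mathbb E\operatorname{Cov}(I_e,e^{\theta V}\mid X_{-e})\le C\theta m\|\phi\|_2^2\,h(\theta),$$
and integration proves (4).

We next reduce (2) to finitely many tests. Let $f=\otimes_jf_j\ne0$ satisfy $\|f\|_\infty\le1$, and put $t=\|f\|_2$. Set $N_j=\lceil|f_j|/\|f_j\|_2\rceil$ entrywise and $N=\otimes_jN_j$. Each $N_j$ is a nonnegative integer vector with $\|N_j\|_2\le2$, so it has at most $\binom{3n_j}{n_j}\le8^{n_j}$ possible values. Also $\|N_j\|_\infty\le2\|f_j\|_\infty/\|f_j\|_2$, so $t\|N\|_\infty\le2^k$.

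The tensor $f$ equals $tN$ times a unit product, and the unit product can be absorbed into $g$. By multilinearity, the supremum over $g$ is attained at sign-valued $g_R$. Since $t/(t+\varepsilon)\le\min(1,t/\varepsilon)$, we obtain
$$\|Z\|_{(\varepsilon)}\le2^k\max_\phi\langle Z,\phi\rangle,\qquad \phi=gN\min\{1,(\varepsilon\|N\|_\infty)^{-1}\}.$$
There are at most $e^{C\nu}$ such $\phi$, and each has $\|\varepsilon\phi\|_\infty\le1$ and $\|\phi\|_2\le2^k$. Take $Z=w(I-q)/\rho$ and apply (4) to $\varepsilon w\phi$. This gives $\mathbb Ee^{\varepsilon m\langle Z,\phi\rangle}\le e^{C\nu}$, so $\mathbb P(\langle Z,\phi\rangle>x\varepsilon)\le e^{(C-x)\nu}$. A union bound finishes the proof. ∎

### 6.2 Proof of Lemma 1

Lemma 4 with $X=I=A$ gives $\|Y-p/\rho\|_{(\varepsilon)}\le C\varepsilon$. If $A_e=0$, then $A\setminus e=A$, so $p_e/\rho=\mu^*_e/(1+\rho\mu_e^*)$. If $A_e=1$, both $p_e/\rho$ and $\mu_e^*$ lie in $[0,K]$. Thus, entrywise,
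$$|p/\rho-\mu^*|\le C\rho(1+Y). \tag{5}$$
If $f$ is a test in (2), so is $|f|$. Hence
$$|\langle p/\rho-\mu^*,gf\rangle|\le C\rho\langle1+Y,|f|\rangle\le C\rho(1+K+C\varepsilon)(\|f\|_2+\varepsilon).$$
The triangle inequality completes the proof. ∎

### 6.3 Proof of Lemma 2

Fix a prime $\ell\ge k$. Let $\mathcal R\subset\mathbb F_\ell^k$ be the Reed–Solomon code obtained by evaluating the polynomials of degree less than $s$ at $k$ distinct points. Restriction to any $s$ coordinates is a bijection from each coset of $\mathcal R$ onto $\mathbb F_\ell^s$. In particular, distinct codewords agree in at most $s-1$ places.

Draw independent uniform vertices $i_j(a)\in[n_j]$ for $j\in[k]$ and $a\in\mathbb F_\ell$, and an independent uniform $y\in\mathbb F_\ell^k$. Put $e(x)=(i_1(x_1),\dots,i_k(x_k))$ and $\Sigma_yZ=\sum_{x\in y+\mathcal R}Z_{e(x)}$. With $\Delta=\Theta-\Theta'$, define
$$\Lambda(F)=\mathbb E\Big[(\Sigma_0\Delta-\Sigma_y\Delta)\prod_{x\in\mathcal R}F_{e(x)}\Big].$$
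We compare $F=\mu e^{-\Theta'}=e^{\psi+\Delta}$ with $F'=\mu'e^{-\Theta'}=e^{\psi'}$, where $\psi$ and $\psi'$ are the sums of the effects.

*Lower bound.* The bijection property gives $\Sigma_y\psi=\Sigma_0\psi$, and likewise for $\psi'$. The substitution $i_j(a)\mapsto i_j(y_j-a)$ preserves the law and exchanges $\Sigma_0$ with $\Sigma_y$. Hence $\Lambda(F')=0$ and
$$\Lambda(F)=\tfrac12\mathbb E\big[e^{\Sigma_0\psi}(\Sigma_0\Delta-\Sigma_y\Delta)(e^{\Sigma_0\Delta}-e^{\Sigma_y\Delta})\big]\ge c\,\mathbb E(\Sigma_0\Delta-\Sigma_y\Delta)^2 .$$
Now $\mathbb E\Delta_{e(x)}\Delta_{e(x')}=\sum_{S:\,x_S=x'_S}\|\Delta_{[S]}\|_2^2$, and only sets with $|S|>s$ contribute. It follows that $\mathbb E(\Sigma_0\Delta)^2=\mathbb E(\Sigma_y\Delta)^2=\ell^s\|\Delta\|_2^2$, while
$$\mathbb E[\Sigma_0\Delta\,\Sigma_y\Delta]=\sum_{|S|>s}\ell^{2s-|S|}\|\Delta_{[S]}\|_2^2\le\ell^{s-1}\|\Delta\|_2^2 .$$
Therefore $\Lambda(F)-\Lambda(F')\ge c\|\Delta\|_2^2$.

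*Upper bound.* Replace $F$ by $F'$ at one codeword at a time, and expand $\Delta$ by Lemma 3. For fixed $y$, this produces a bounded number of terms of the form
$$\pm\,\mathbb E\Big[(\mu-\mu')_{e(x)}\,\exp(-\Theta'_{e(x)})\,f_{e(x'')}\prod_{x'\in\mathcal R\setminus x}F^{x'}_{e(x')}\Big].$$
Here $F^{x'}\in\{F,F'\}$, and $f$ is rank-one with $\|f\|_\infty\le C$ and $\|f\|_2\le\|\Delta\|_2$.

Condition on all $i_j(a)$ with $a\ne x_j$, so that $e(x)$ is a uniform cell. Each factor of the product is then a bounded function of at most $s-1$ coordinates of $e(x)$. By Lemma 3, $e^{-\Theta'}$ is a combination of unit products with bounded total weight. Finally, $f_{e(x'')}$ becomes a bounded rank-one function $\tilde f$ of $e(x)$, with $\mathbb E\|\tilde f\|_2\le\|f\|_2$ by Jensen's inequality. By (2), each term is at most $C\|\mu-\mu'\|_{(\epsilon)}(\|\Delta\|_2+\epsilon)$ in absolute value. ∎

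### 6.4 Proofs of Theorem 1 and Corollary 1

Since $\mu^*\in\mathcal F$, Lemma 1 gives
$$\|\widehat\mu-\mu^*\|_{(\varepsilon)}\le2\|Y-\mu^*\|_{(\varepsilon)}\le C(\varepsilon+\rho).$$
Lemma 2 then yields $\|\widehat\Theta-\Theta^*\|_2\le C(\varepsilon+\rho)$.

Let $\Pi$ be the projection onto the columns of $\widehat U_j$. By optimality of the truncated SVD, $\|(I-\Pi)\mathcal M_j(\Theta^*)\|_2\le2\|\widehat\Theta-\Theta^*\|_2$. The left side is at least $\lambda\,d_{\sf f}(\widehat U_j,U_j^*)/\sqrt2$. Hence, for any tensor $\widehat\Theta$,
$$d_{\sf f}(\widehat U_j,U_j^*)\le3\lambda^{-1}\|\widehat\Theta-\Theta^*\|_2 . \tag{6}$$
This proves Theorem 1.

In an undirected network each potential edge occupies at most six cells, so (4), and with it Lemma 4, holds with different constants. The cells with a repeated vertex are set to zero. By Cauchy–Schwarz, $\langle\mathbf 1\{i_j=i_{j'}\},|f|\rangle\le\|f\|_2/n$ for rank-one $f$. These cells therefore add at most $C/n\le C\varepsilon$ to the bound in Lemma 1. The rest of the proof is unchanged. ∎

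### 6.5 Proof of Theorem 2

#### 6.5.1 Part (a)

Let $v=(1,-1,1,-1,\dots)$, with last entry zero if $n$ is odd. For $\omega\in\{\pm1\}^{\lfloor n/4\rfloor}$, obtain $u_\omega$ from $v$ by multiplying entries $2i-1$ and $2i$ by $1+\zeta\omega_i$, where $\zeta\le1/2$. Put $\Theta_\omega=(\alpha/2)\,u_\omega\otimes v^{\otimes(k-1)}\in\mathcal P$.

If $\omega$ and $\omega'$ differ in $h$ places, then $\|\Theta_\omega-\Theta_{\omega'}\|_2^2\asymp\zeta^2h/n$. The squared distance $d_{\sf f}^2$ between the normalized first factors has the same order, because a fixed fraction of the coordinates is unperturbed. Changing one bit changes $2n^{k-1}$ log-odds by at most $\alpha\zeta$, so the Kullback–Leibler divergence is at most $C\zeta^2m/n$. Assouad's lemma with $\zeta^2=c\min(1,n/m)$ proves (a).

#### 6.5.2 Sparse networks have simple shadows

For (b), constants may depend on $\gamma$. Put $D=m/n^{s-1}\le n^{-\gamma}$ and fix an integer $b>s/\gamma$. The *shadow* of $A$ is the set of faces of its hyperedges. Two faces are adjacent if they share a ridge. All faces of one hyperedge lie in the same connected component. Call $A$ *good* if

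1. every component contains the faces of at most $b$ hyperedges, and
2. every cell whose faces all lie in the shadow is a hyperedge.

We claim that $A$ is good with probability $1-o(1)$, uniformly over independent models with $p_e\le K\rho$.

If the first condition fails, some $b+1$ hyperedges can be ordered so that each one after the first shares a ridge with an earlier one. The expected number of such sequences is at most $CmD^b\to0$.

If the second condition fails at $e$, consider the $k$ faces of $e$ indexed by the cyclic intervals of length $s$ in $[k]$. They are covered by at most $k$ distinct hyperedges. These agree with $e$ exactly on proper subsets $S_1,S_2,\dots$ of $[k]$, each of size at least $s$. A proper subset $S_l$ contains at most $|S_l|-s+1$ of the cyclic intervals, so $\sum_l(|S_l|-s+1)\ge k$. For each choice of the $S_l$, the expected number of such configurations is at most
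$$n^k\prod_lK\rho n^{k-|S_l|}=n^k\prod_lKDn^{s-1-|S_l|}\le CD\to0 .$$
This proves the claim.

Choose orthogonal mean-zero vectors $u,u'\in\{0,\pm1\}^n$ with at most three zeros each. Label vertex $i$ of every mode by $(u_i,u_i')$. Mark each face $f$ of the shadow by its set of modes, the labels of its vertices, and the number $N_f$ of hyperedges containing it. Mark each ridge by its set of modes. The *type* $\Gamma$ of a component is the isomorphism class of its marked face–ridge incidence structure. Good networks produce a finite set $\mathcal G$ of types, which can be taken independent of $n$.

In a good network, the type of a component determines its hyperedges and their labels. To see this, take one face for each $S$, such that the faces for $S$ and $S'$ share a ridge whenever $|S\cap S'|=s-1$. The sets $S$ containing a given mode are connected by such overlaps, so the corresponding faces agree on the vertex in that mode. They are thus the faces of one cell, which is a hyperedge by the second condition. Conversely, every hyperedge gives such a family.

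Consequently, the sums of $u^{\otimes k}$ and of $u'^{\otimes k}$ over the hyperedges of a component are functions $\chi(\Gamma)$ and $\chi'(\Gamma)$ of its type.

#### 6.5.3 A family of priors with freely adjustable moments

Give the ridges independent uniform colours $x\in[H]$. Given the colours, draw the weights $e^{\psi_f}$ of the faces independently. The law of a weight is supported on $b+1$ fixed distinct points of $[e^{-\alpha},e^\alpha]$. It depends on the modes and labels of $f$ and on the tuple $x_f$ of colours of its $s$ ridges.

Collect the first $b$ moments of all these laws in an array $W$, indexed by a face mark and a colour tuple. By the Vandermonde determinant, the set $\mathcal W$ of attainable arrays has nonempty interior. Distinct components have no ridge in common, so for good $A$,
$$\mathbb E_W\prod_{e\in A}e^{\psi(e)}=\prod_{\text{components}}t_\Gamma(W),\qquad t_\Gamma(W)=\mathbb E_x\prod_{f\in\Gamma}W(\operatorname{mark}f,\,x_f), \tag{7}$$
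where $\psi(e)=\sum_S\psi_S(e_S)$.

We claim that, for a suitable constant $H$, the map $t=(t_\Gamma)_{\Gamma\in\mathcal G}$ has a surjective derivative at some interior point $W^0$ of $\mathcal W$. Let $\hom_\Gamma(W)$ be the polynomial obtained by summing over colourings instead of averaging. It is a constant multiple of $t_\Gamma$, and it is defined for all real arrays.

First take $H_0$ colours, where $H_0$ is at least the number of ridges of any type. The polynomials $\hom_\Gamma$ are then linearly independent. Indeed, suppose the monomial given by an injective colouring of $\Gamma$ also occurs in $\hom_{\Gamma'}$. This yields a mark-preserving bijection of faces and a compatible surjection from the ridges of $\Gamma'$ onto those of $\Gamma$. So either $\Gamma'=\Gamma$ or $\Gamma'$ has more ridges. In a nontrivial linear combination, the monomial of a type with the most ridges therefore cannot cancel.

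The polynomials have no constant term, so no nontrivial combination of them is constant. It follows that the vectors $(\partial_\iota\hom_\Gamma(W))_\Gamma$, over all arrays $W$ and coordinates $\iota$, span $\mathbb R^{\mathcal G}$. Choose pairs $(W^l,\iota_l)$, $l\le|\mathcal G|$, that give a basis.

Now let $H=H_0|\mathcal G|$, with the colours divided into $|\mathcal G|$ blocks. Let $\oplus_lW^l$ equal $W^l$ on colour tuples inside block $l$, and zero elsewhere. Since $\Gamma$ is connected,
$$\hom_\Gamma(\oplus_lW^l)=\sum_l\hom_\Gamma(W^l).$$
Thus some maximal minor of the Jacobian of $t$ is nonzero at $\oplus_lW^l$. This minor is a polynomial, so it is also nonzero at an interior point $W^0$ of $\mathcal W$. The claim follows.

By the submersion theorem, $t(\mathcal W)$ contains a neighbourhood of $t(W^0)$. For a small constant $\theta\in(0,\alpha]$, there are therefore $W,W'\in\mathcal W$ with
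$$e^{\theta\chi(\Gamma)}t_\Gamma(W)=t_\Gamma(W^0)=e^{\theta\chi'(\Gamma)}t_\Gamma(W')\qquad\text{for all }\Gamma\in\mathcal G. \tag{8}$$

#### 6.5.4 Matching the two laws

For $\Theta=\theta u^{\otimes k}$ and fixed effects $\psi$,
$$\mathbb P(A\mid\psi)=\frac{\rho^{|A|}}{Z(\psi)}\prod_{e\in A}e^{\Theta_e+\psi(e)},\qquad Z(\psi)=\prod_{e\in\mathcal I}\big(1+\rho e^{\Theta_e+\psi(e)}\big).$$
As the prior, take the law defined by $W$, reweighted in proportion to $Z(\psi)$. It is still supported on effects bounded by $\alpha$. By (7) and (8), the marginal probability of a good $A$ is proportional to
$$\rho^{|A|}\prod_{\text{components}}t_\Gamma(W^0).$$
The same holds for $\theta u'^{\otimes k}$ with the prior built from $W'$. The two laws thus coincide conditionally on $A$ being good, and this event has probability $1-o(1)$ under both. ∎

### 6.6 Proof of Theorem 3

Constants may now also depend on $\lambda$ and on the tuning constants. The numbered constants $c_0,c_1,C_1,C_2$ do not depend on $\delta$.

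#### 6.6.1 Sampling error in each fold

Given all other cells, a cell lies in fold $t$ with probability at most $K\rho\pi_t$. Revealing the cells one at a time shows that fold $t$ is stochastically dominated by independent Bernoulli$(K\rho\pi_t)$ variables. Likewise, $A$ is dominated by independent Bernoulli$(K\rho)$ variables. By the Chernoff bound, with probability $1-o(1)$,
$$\|\mathsf E_jY\|_\infty\le2K\quad\text{and}\quad\|\mathsf E_jY^t\|_\infty\le2K\qquad\text{for all }j,t. \tag{9}$$

Let $\xi_t=\max_w\|w(Y^t-\mu^*)\|_*$, where $w$ ranges over $1$ and the arrays $a_P,e^{a_P}$ at the start of iteration $t$. These weights are bounded and are determined by the earlier folds.

Condition on those folds. Each remaining cell is absent, in fold $t$, or present but not in fold $t$. Given the states of the other cells, it lies in fold $t$ with probability
$$q_e=\frac{\pi_tp_e}{1-p_e\sum_{t'<t}\pi_{t'}}.$$
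Cells in earlier folds are frozen, with $q_e=0$. Once $K\rho\le1/2$, $q_e$ is a 4-Lipschitz function of $p_e$. So Lemma 4 applies with $\rho\pi_t$ in place of $\rho$. With $\varepsilon_t=\varepsilon/\sqrt{\pi_t}$ and $Z=w(Y^t-q/(\rho\pi_t))$, it gives $\|Z\|_{(\varepsilon_t)}\le C\varepsilon_t$ with probability at least $1-e^{-n}$.

For a unit product $g$, the vector $h=\mathsf E_j(Zg)$ is bounded on the event (9). Using a constant multiple of $h$ as $f$ in (2) gives $\|h\|_2^2\le C\varepsilon_t(\|h\|_2+\varepsilon_t)$. Hence $\|Z\|_*\le C\varepsilon_t$.

As in (5), $|q/(\rho\pi_t)-\mu^*|\le C\rho(1+Y)$. By (9), this adds at most $C\rho$ to $\xi_t$. With probability $1-o(1)$, therefore,
$$\xi_t\le C\{(T-t+1)\varepsilon+\rho\}=o(1)\qquad\text{for all }1\le t\le T. \tag{10}$$

#### 6.6.2 Error of the dense model

We show that $\|Y^0-\mu^*\|_{\rm sos}\to0$ in probability. We use the following result of Allen et al. (2015, Theorem 4.1, with its sum-of-squares form in their Section 6).

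> If the $w_e$ are independent with mean zero, $|w_e|\le1$, and $\mathbb P(w_e\ne0)\le\bar q$ where $\bar q\ge n^{-k/2}$, then $n^k\|w\|_{\rm sos}\le C\bar q^{1/2}n^{3k/4}\log^{3/2}n$ with probability $1-o(1)$.

Fix $\beta>0$. Let $\Omega$ have independent Bernoulli$(\beta\rho)$ entries, and let $\sigma$ have independent uniform signs. The quoted result and $m\ge n^{k/2}\log^4n$ give $\|\sigma\Omega\|_{\rm sos}/(\beta\rho)\to0$ in probability. This variable is at most $\|\Omega\|_1/(\beta\rho)$, which has a bounded second moment, so its mean also tends to zero. Symmetrization and the contraction inequality now give
$$\sup_{\phi,\phi'\in\mathcal K}\big|\big\langle\Omega/(\beta\rho)-1,\ |\phi-\phi'|\big\rangle\big|\to0\quad\text{in probability}. \tag{11}$$

Fix a small $\zeta>0$ and take $\beta=\zeta^3$. For large $n$, some realization of $\Omega$ has at most $2\zeta^3m$ ones and makes the supremum in (11) at most $\zeta$. Classify the elements of $\mathcal K$ by their values on the support of this realization, using intervals of length $\zeta$, and keep one representative per class. This gives a deterministic set of at most $(3/\zeta)^{2\zeta^3m}$ tensors. Every $\phi\in\mathcal K$ has a representative $\phi'$ with $\|\phi-\phi'\|_1\le3\zeta$.

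By (4), each representative satisfies $\langle Y^0-p/\rho,\phi'\rangle\le\zeta$ except with probability $e^{-c\zeta^2m}$. For small $\zeta$, a union bound covers all representatives. Stochastic domination and (11) with $\beta=K/2$ give, uniformly in $\phi$,
$$|\langle Y^0-p/\rho,\phi-\phi'\rangle|\le\langle Y^0+K,|\phi-\phi'|\rangle\le6K\zeta+o_{\mathbb P}(1).$$
Finally, $\|p/\rho-\mu^*\|_1\le C\rho$ by (5) and (9). Since $\zeta$ is arbitrary, the claim follows. In particular,
$$\|\bar\mu-\mu^*\|_\square\le2\|Y^0-\mu^*\|_{\rm sos}=o_{\mathbb P}(1).$$

#### 6.6.3 Error of the partition

The squared singular values of $\mathcal M_j(\bar\mu)$ sum to at most $K^2$. So Step 2 keeps at most $K^2/\delta^2$ vectors per mode, each with entries bounded by $K/\delta$. The number of groups is therefore bounded in terms of $\delta$.

Let $Q_j$ average within the groups of mode $j$, and let $Q=\otimes_jQ_j$. Each retained vector satisfies $\|(I-Q_j)v\|_2\le\delta$. Hence $(I-Q_j)\mathcal M_j(\bar\mu)$ has operator norm at most $(1+K)\delta$, and $\|\bar\mu-Q\bar\mu\|_\square\le k(1+K)\delta$. Since $Q$ contracts $\|\cdot\|_\square$, with probability $1-o(1)$ we have $\|\mu^*-Q\mu^*\|_\square\le2k(1+K)\delta$.

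Let $\tau$ permute the vertices within groups. The permuted intensity $\mu^{*\tau}$ belongs to $\mathcal F$ and has low-rank part $\Theta^{*\tau}$. As $\tau$ fixes $Q\mu^*$, we have $\|\mu^*-\mu^{*\tau}\|_\square\le4k(1+K)\delta$. For $s=2$, $\|\cdot\|_{(1)}\le\|\cdot\|_\square$. Lemma 2 thus gives $\|\Theta^*-\Theta^{*\tau}\|_2\le C_1\sqrt\delta$. Averaging over $\tau$,
$$\|\Theta^*-Q\Theta^*\|_2\le C_1\sqrt\delta. \tag{12}$$

#### 6.6.4 The population problem

Let $M_P=\mathsf E_P\mu^*$, whose entries lie in $[1/K,K]$. Consider points $z=((a_P)_P,\Xi)$, where $\Xi$ is an additive tensor plus a centered tensor. Use the Hilbert norm $\|z\|_M^2=\sum_P\langle M_P,a_P^2\rangle+\|\Xi\|_2^2$. Put $\mathsf Lz=\Xi+\sum_Pa_P$ and $\mu_z=e^{\mathsf Lz}\prod_PM_P$, and define
$$\Phi(z)=\langle\mu_z,1\rangle-\langle\mu^*,\mathsf Lz\rangle+\frac12\sum_P\sum_{j\in P}\|\mathsf E_j(M_Pa_P)\|_2^2 .$$
In this metric,
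$$\nabla_{a_P}\Phi=e^{a_P}\mathsf E_P\Big(e^\Xi\prod_{P'\ne P}M_{P'}e^{a_{P'}}\Big)-1+\sum_{j\in P}\mathsf E_j(a_P\mu^*),$$
and $\nabla_\Xi\Phi$ is the projection of $\mu_z-\mu^*$ onto the space of admissible $\Xi$. Clipping is the projection onto a box in any weighted metric. So Step 3(c) is projected gradient descent on $\Phi$, with $M_Pe^{a_P}$ replaced by $G_P$ and $\mu^*$ replaced by $Y^t$.

*A bounded critical point.* Put $a_P^\circ=\psi_P(\cdot\,;A)-\log M_P$. Let $f_i+g_l$ be its $M_P$-weighted least squares additive fit, and let $a_P^*$ be the residual. The normal equations say that $\mathsf E_j(M_Pa_P^*)=0$ for $j\in P$. They express $f_i$ as an average of $(a^\circ_P)_{il}-g_l$ with weights at least $K^{-2}/n$. Hence
$$\operatorname{osc}f\le\operatorname{osc}a_P^\circ+(1-K^{-2})\operatorname{osc}g,$$
and the same holds with $f$ and $g$ exchanged. Both oscillations are thus at most $K^2\operatorname{osc}a_P^\circ$. The residual has bounded oscillation and weighted mean zero, so it is bounded, and so is the fit.

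Let $\Xi^*$ be $\Theta^*$ plus the sum of these fits, and let $z^*=((a_P^*)_P,\Xi^*)$. Then $\mu_{z^*}=\mu^*$ and $\nabla\Phi(z^*)=0$. Choose $B$ to exceed the bounds on the $a_P^*$ and on the additive part of $\Xi^*$ by $(k+1)\alpha(3\alpha/\lambda)^k$. This margin is at least $\alpha$, because $\lambda\le\alpha$.

*Strong convexity.* The Hessian in the direction $h=((h_P)_P,h_\Xi)$ is
$$\langle\mu_z,(\mathsf Lh)^2\rangle+\sum_P\sum_{j\in P}\|\mathsf E_j(M_Ph_P)\|_2^2 .$$
Since $k\ge3$, the tensor $h_\Xi$ has no component of order 2. So the order-2 component $h_P^\circ$ of $h_P$ equals $(\mathsf Lh)_{[P]}$. Write $(h_P)_{il}=(h_P^\circ)_{il}+f_i+g_l$ with $\|f\|_2,\|g\|_2\le\|h_P\|_2$, and take the inner product with $M_Ph_P$. This gives
$$K^{-1}\|h_P\|_2\le K\|\mathsf Lh\|_2+\sum_{j\in P}\|\mathsf E_j(M_Ph_P)\|_2 .$$
Also $\|h_\Xi\|_2\le\|\mathsf Lh\|_2+\sum_P\|h_P\|_2$.

On the convex set where all entries of $z$ are bounded by $B$, the Hessian therefore lies between two positive constant multiples of $\|h\|_M^2$. For a small constant $\eta$, there is $c_0>0$ such that, on this set,
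$$\|z-\eta\nabla\Phi(z)-z^*\|_M\le(1-c_0)\|z-z^*\|_M . \tag{13}$$

#### 6.6.5 Error of the gradient

The matrix $M_Pe^{a_P}$ is feasible in Step 3(a). By the little Grothendieck inequality, $D_P=G_P-M_Pe^{a_P}$ therefore satisfies $\|D_P\|_*\le C\xi_t$. The current $\Xi$ has bounded ranks and entries, so Lemma 3 applies to $e^\Xi$.

Expand $e^\Xi$ into unit products, and replace the factors $G_{P'}$ by $M_{P'}e^{a_{P'}}$ one at a time. Each resulting term is some $D_{P'}$, say with $P'=\{j,j'\}$, times bounded functions of single modes and of other pairs. Once the coordinates outside $P'$ are fixed, these functions have the form $g(i_j)g'(i_{j'})$. Averaging over either coordinate in $P'$ thus leaves an array of $L_2$ norm at most $C\xi_t$. Further averaging does not increase this norm.

The operator $\mathsf E_P$ averages over at least one coordinate of every $P'\ne P$, and $\mathsf E_j$ does so for every $P'$. Consequently, the computed gradient in $a_P$ has $L_2$ error at most $C\xi_t$. The error in the update of $\Xi$,
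$$Z_t=\Big(e^\Xi\prod_PG_P-Y^t\Big)-(\mu_z-\mu^*),$$
satisfies $\|Z_t\|_*\le C\xi_t$.

Let $d_t=\|z^t-z^*\|_M$, where $z^t$ is the $t$-th iterate. Let $R_t$ be the difference between the updates of $\Xi$ with and without the error $Z_t$. Projections are nonexpansive, so (13) gives
$$d_t\le(1-c_0)d_{t-1}+\operatorname{dist}(\Xi^*,\mathcal C_t)+C\xi_t+\|R_t\|_2 . \tag{14}$$

#### 6.6.6 Induction

*First half.* For $t\le T/2$, the additive part of $\Xi^*$ plus $Q\Theta^*$ lies in $\mathcal C_t$. By (12), $\operatorname{dist}(\Xi^*,\mathcal C_t)\le C_1\sqrt\delta$. The tensor $R_t$ has bounded ranks and entries. Firm nonexpansiveness of the projection and Lemma 3 give
$$\|R_t\|_2^2\le\eta|\langle Z_t,R_t\rangle|\le C\xi_t=o(1).$$
Since $d_0\le C$, inequality (14) yields $d_{T/2}\le C_1\sqrt\delta/c_0+o(1)$.

*Second half.* Let $t>T/2$, and suppose $d_{t-1}\le c_1$ for a small constant $c_1$. By Bessel's inequality, the rows of $U_j^*$ have length at most $\alpha/\lambda$. Its columns have mean zero. Shrinking and centering are projections onto convex sets that contain every rotation of $U_j^*$. By (6), some rotation $U_j$ of $U_j^*$ therefore satisfies
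$$n^{-1/2}\|\tilde U_j-U_j\|_{\rm F}\le3d_{t-1}/\lambda,$$
and the rows of $\tilde U_j$ have length at most $2\alpha/\lambda$.

Write $\Theta^*=\mathbf C\cdot[\![U_1,\dots,U_k]\!]$, where $\|\mathbf C\|_{\rm F}\le\alpha$, and substitute $U_j=\tilde U_j+(U_j-\tilde U_j)$. The terms with at most one difference sum to an element of $\mathcal T_t$ with entries at most $(k+1)\alpha(3\alpha/\lambda)^k$. The other terms are of second or higher order in $d_{t-1}$. By the choice of $B$,
$$\operatorname{dist}(\Xi^*,\mathcal C_t)\le C_2d_{t-1}^2\le c_0d_{t-1}/2,$$
provided $c_1\le c_0/(2C_2)$.

For small $c_1$ we also have $n^{-1}\tilde U_j^\top\tilde U_j\succeq I/2$. So the column space of $\tilde U_j$ has an orthonormal basis with bounded entries. The space $\mathcal T_t$ is a sum of $2k$ subspaces: the functions of $i_j$ alone, and the span of the centered tensors in Step 3(b) whose free mode is $j$. The projections onto these subspaces commute. Using the bounded bases, the projection of $Z_t$ onto each subspace has norm at most $C\|Z_t\|_*$. Only the projection of $Z_t$ onto $\mathcal T_t$ affects the update, so $\|R_t\|_2\le C\xi_t$.

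Inequality (14) now becomes
$$d_t\le(1-c_0/2)\,d_{t-1}+C\xi_t .$$
Choose $\delta$ so that $C_1\sqrt\delta/c_0\le c_1/2$. Then $d_{T/2}\le c_1$ for large $n$, and by (10) the condition $d_t\le c_1$ propagates. Iterating and using (10) again,
$$d_T\le(1-c_0/2)^{T/2}c_1+C\sum_{l\ge0}(1-c_0/2)^l\{(l+1)\varepsilon+\rho\}\le C(\varepsilon+\rho),$$
once $C'$ is large enough that the first term is at most $n^{-k}$. The output satisfies $\|\widehat\Theta-\Theta^*\|_2\le d_T$, and (6) gives the bound for the latent positions. ∎
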